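\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\est}{\mathrm{est}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title{Query Lower Bounds for Minimizing the Loss of\\ Subseparable Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the problem of choosing a set $S$ of $K$ elements of $X$ that minimizes $v(X)-v(S)$, where $v$ is a non-decreasing, submodular, $p$-subseparable function given by a value oracle. Let $p\ge 2$, $\alpha>1$ and $M=(1-\alpha^{-1/(p-1)})^{-1}$. If $|X|\ge 2KM$, then every randomized $\alpha$-approximation algorithm needs $\frac23M^{K/100}-1$ queries, while $M^K\poly(K,M,\alpha,\log|X|)$ non-adaptive queries suffice when computation is unrestricted. For $\alpha\le 2$, the base of the exponential running time of Skowron's FPT approximation scheme is optimal up to the square of its logarithm. For fixed $p\geq 2$ and $2\ln|X|\le K\le |X|/2$, the best ratio attainable with polynomially many queries is $\Theta((K/\log|X|)^{p-1})$. For fixed $1<p<2$ it drops to a constant between $(2-p)^{-p}$ and $4(2-p)^{-p}$, and the upper bound holds in polynomial time. Finally, for fixed $p>2$ and $\alpha$, polynomially many queries cannot find a subset of $2^{o(K)}$ elements that contains an $\alpha$-approximate solution.
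\end{abstract}

\section{Introduction}

We study the limits of approximation algorithms for subseparable submodular functions. We are given oracle access to a non-decreasing submodular function $v\colon 2^X\to\reals$ on $n$ elements, and we look for a set $S$ of at most $K$ elements whose \emph{loss}, $v(X)-v(S)$, is as small as possible. The function is $p$-subseparable if, at every set, the marginal gains of all the elements add up to at most $p$ times the loss of that set.

Skowron~\cite{skowron} introduced this class and showed that it contains coverage functions with frequencies at most $p$, as well as the objectives of several multiwinner voting rules when each voter approves $p$ candidates. He gave a randomized algorithm that approximates the least loss within any factor $\alpha>1$ in time $(p\alpha/(\alpha-1))^K\poly(n)$. It extends an algorithm of Skowron and Faliszewski~\cite{skofal} for coverage, for which Kar et al.~\cite{kar} have recently obtained a deterministic scheme. The same parameter appears, under the name $c_f$, in the work of Chekuri et al.~\cite{cqt} and Chandrasekaran et al.~\cite{cck} on supermodular functions.

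Little is known about how far Skowron's algorithm can be improved. The strongest oracle lower bound that we know of follows from the work of Sviridenko et al.~\cite{svw} on bounded curvature: polynomially many queries cannot give a ratio better than $1+(p-1)/e$. This leaves open whether some larger constant ratio needs only polynomially many queries, and it does not identify the base of the exponential function. It is also natural to ask whether the universe can be made small before the search begins. For the maximization of $p$-superseparable functions, Skowron finds $O(pK/\epsilon)$ elements that contain a $(1-\epsilon)$-approximate solution, but his algorithm for minimizing the loss has no such step.

Our main contribution is a trade-off between the number of queries and the approximation ratio, for all $p\ge2$ and $\alpha>1$. It is governed by the number
\begin{align}\label{eq:M}
M=\frac{1}{1-\alpha^{-1/(p-1)}}.
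\end{align}
For $n\ge 2KM$ we show that $\frac23M^{K/100}-1$ queries are necessary, and that $M^K\poly(K,M,\alpha,\log n)$ non-adaptive queries are sufficient. For large $M$ we improve the base of the lower bound to $\Omega(M/\log^2M)$. When $\alpha\le2$, the base of Skowron's running time lies between $M$ and $4M$, so it is nearly optimal. For large $\alpha$ we have $\ln M\approx\alpha^{-1/(p-1)}$. Thus, for fixed $p$ and $2\ln n\le K\le n/2$, polynomially many queries give the ratio $\Theta((K/\log n)^{p-1})$ and no better. The lower bounds are unconditional and also bound the running time. The matching upper bounds count queries only.

Our construction has two further applications. First, the problem changes sharply at $p=2$. For fixed $1<p<2$ a constant ratio is attainable in polynomial time, even under a matroid constraint, and we determine this constant within a factor of four. Second, for fixed $p>2$ and any constant ratio, an algorithm that makes polynomially many queries must keep $2^{\Omega(K)}$ elements in order to keep a good solution. Related lower bounds are known for other objectives. Kuhnle~\cite{kuhnle} bounds the quality of such pruning for maximizing general submodular functions, and Manurangsi~\cite{manurangsi} gives conditional lower bounds on approximate kernels for minimizing the number of covered edges.

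Our proofs use several known ideas. Hiding a random optimal set in a function that usually depends only on the size of the query goes back to Nemhauser and Wolsey~\cite{nw}, and was developed by Feige et al.~\cite{fmv}, Svitkina and Fleischer~\cite{sf}, and Vondr\'ak~\cite{vondrak}. Our task is to create the largest possible gap while keeping the function $p$-subseparable. Our non-adaptive algorithm is in the spirit of random separation~\cite{ccc}. The algorithm for $p<2$ is a non-oblivious local search with a sampled potential, as in the work of Filmus and Ward~\cite{fw}.

\section{Notation and Definitions}\label{sec:prelims}

Throughout, $n=|X|$, and $v\colon2^X\to\reals$ is non-negative, non-decreasing and submodular. We write $T+x$ for $T\cup\{x\}$, $T-x$ for $T\setminus\{x\}$, and $z_+$ for $\max(z,0)$. By $T_\sigma$ we denote a random subset of $T$ that contains each element independently with probability $\sigma$.

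\begin{definition}[Skowron~\cite{skowron}]\label{def:sub}
The function $v$ is \emph{$p$-subseparable} if every $S\subseteq X$ satisfies
\begin{align*}
\sum_{x\in X}\big(v(S+x)-v(S)\big)\le p\big(v(X)-v(S)\big).
\end{align*}
\end{definition}

Skowron's algorithm needs this inequality only for $|S|\le K$. Our hard instances satisfy it for all sets, and our algorithms assume it for all sets.

It is convenient to describe a solution by the elements that it leaves out. The \emph{loss function} of $v$ is $g(T)=v(X)-v(X\setminus T)$. It is non-decreasing and supermodular, and $g(\emptyset)=0$. Definition~\ref{def:sub} says that
\begin{align}\label{eq:degree}
\Delta g(T):=\sum_{x\in T}\big(g(T)-g(T-x)\big)\le p\,g(T)\qquad\text{for all }T\subseteq X.
\end{align}
We call a function with all these properties \emph{$p$-bounded}. Conversely, each $p$-bounded $g$ is the loss function of the $p$-subseparable function $v(S)=g(X)-g(X\setminus S)$. Non-negative linear combinations of $p$-bounded functions are $p$-bounded. Supermodularity gives, for $A\subseteq T$,
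\begin{align}\label{eq:super}
\sum_{x\in T\setminus A}\big(g(A+x)-g(A)\big)\le g(T)-g(A)\le\sum_{x\in T\setminus A}\big(g(T)-g(T-x)\big).
\end{align}
In particular, $\sum_{x\in T}g(\{x\})\le g(T)\le\Delta g(T)$.

\begin{problem}[\textsc{BestKSubset}, minimization variant]
Given a value oracle for $v$ and an integer $K\le n$, find a set $S$ with $|S|\le K$ that minimizes the loss $g(X\setminus S)$. A set of size at most $K$ is \emph{$\alpha$-approximate} if its loss is at most $\alpha$ times the least one.
\end{problem}

An algorithm with $q$ queries is a distribution over decision trees of depth at most $q$, which may depend on $n$, $K$, $p$ and $\alpha$. We let $Q_{p,\alpha}(n,K)$ be the least $q$ for which some such algorithm returns an $\alpha$-approximate set with probability at least $2/3$ on every $p$-subseparable function. A lower bound for one value of $n$ holds for all larger values, since we can add elements on which $v$ does not depend.

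\begin{example}\label{ex:cover}
Let $g(T)$ count the hyperedges contained in $T$ in a hypergraph whose hyperedges have between $1$ and $p$ vertices. Then $g$ is $p$-bounded, and $v$ is a coverage function with frequencies at most $p$. For graphs, the sets of loss zero are the vertex covers. Hence, for $p\ge2$, no finite ratio is attainable in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On the other hand, $g$ is determined by its values on the sets of size at most $p$, so for fixed $p$ these functions give no superpolynomial bound on the number of queries.
\end{example}

If $v$ has curvature $c<1$, then $v(X)-v(S)\ge(1-c)\sum_{x\notin S}(v(\{x\})-v(\emptyset))$, so $v$ is $\frac1{1-c}$-subseparable. This is how the tight ratio $1+\frac{c}{(1-c)e}$ of Sviridenko et al.~\cite{svw} yields the lower bound quoted in the introduction.

We use two standard probabilistic facts. The first is the Chernoff bound: for $0<\zeta\le1$, the average of $N$ independent variables with values in $[0,U]$ and mean $\mu$ differs from $\mu$ by more than $\zeta\mu$ with probability at most $2\exp(-\zeta^2N\mu/(3U))$. The second is due to Hoeffding~\cite[Theorem~4]{hoeffding}: the expectation of a continuous convex function of the sum of a sample drawn without replacement is at most the corresponding expectation for a sample drawn with replacement.

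\section{Query Complexity of Optimizing $\mathbf{p}$-subseparable Functions}\label{sec:main}

In this section we first construct the hard instances, and then give the algorithm that matches them. Each hard instance has a hidden solution $O$, and $g(T)$ depends only on $|T\setminus O|$ and $|T\cap O|$.

A \emph{$p$-profile} is a continuously differentiable function $h(a,b)$ on a rectangle $[0,m]\times[0,K]$ such that $h(0,0)=0$, the partial derivatives $h_a$ and $h_b$ are non-negative and non-decreasing in both arguments, and $ah_a+bh_b\le ph$.

\begin{lemma}\label{lem:profile}
If $h$ is a $p$-profile, $|X|=m+K$, and $O\subseteq X$ has $K$ elements, then $g_O(T)=h(|T\setminus O|,|T\cap O|)$ is $p$-bounded.
\end{lemma}
\begin{proof}
Let $a=|T\setminus O|$ and $b=|T\cap O|$. For $x\in T\setminus O$ we have $g_O(T)-g_O(T-x)=\int_0^1h_a(a-s,b)\,ds$. This is non-negative, does not decrease as $T$ grows, and is at most $h_a(a,b)$. The same holds for $x\in T\cap O$ with $h_b$ in place of $h_a$. Thus $g_O$ is non-decreasing and supermodular, and $\Delta g_O(T)\le ah_a+bh_b\le p\,g_O(T)$.
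\end{proof}

\begin{lemma}\label{lem:hiding}
Let $h$ be a $p$-profile on $[0,m]\times[0,K]$, where $m$ and $K$ are positive integers. Let $\theta>0$ and $w\ge0$, and let $\gamma$ be non-decreasing. Suppose that $h(a,b)=\gamma(a+b)$ whenever $a-\theta b\le w$, and that $\gamma(m)>\alpha h(m,0)$. Then for each algorithm with $q$ queries there is a $p$-subseparable function on $m+K$ elements on which it returns an $\alpha$-approximate set with probability at most $(q+1)\pi$, where we may take:
\begin{enumerate}
\item[(i)] $\pi=(m/K)^w$, if $\theta=1$ and $m\le K$;
\item[(ii)] $\pi=(K/m)^{K-m+w}$, if $\theta=1$ and $m\ge K$;
\item[(iii)] $\pi=e^{-w}$, if $\theta\le1$ and $m\le\theta K/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the $K$-element set $O$ uniformly at random. Call $T$ \emph{revealing} if $|T\setminus O|-\theta|T\cap O|>w$. We first show that each fixed $T$ is revealing with probability at most $\pi$.

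The number $|T\setminus O|-\theta|T\cap O|$ is distributed as the sum of $|T|$ draws without replacement from $m$ copies of $1$ and $K$ copies of $-\theta$. If $\lambda\ge0$ satisfies $me^\lambda+Ke^{-\lambda\theta}\le m+K$, then by Hoeffding's comparison and Markov's inequality this sum exceeds $w$ with probability at most $e^{-\lambda w}$. In case~(i) we take $e^\lambda=K/m$. In case~(iii) we take $\lambda=1$, which is allowed since $m(e-1)\le\theta K/2\le K(1-e^{-\theta})$. In case~(ii), $T$ is revealing exactly when $S=X\setminus T$ satisfies $|S\cap O|-|S\setminus O|>K-m+w$, and we argue as in case~(i) with the roles of $O$ and $X\setminus O$ exchanged.

We may assume that $\pi<1$. Whether $X$ is revealing does not depend on $O$, so $X$ is never revealing. Fix a decision tree, and follow it by answering each query $S$ with $\gamma(n)-\gamma(n-|S|)$. This gives at most $q$ queries and one output, none of which depends on $O$. With probability at least $1-(q+1)\pi$, none of their complements is revealing. In that case the tree follows the same path on the function $S\mapsto g_O(X)-g_O(X\setminus S)$, and its output has loss at least $\gamma(m)$. The set $O$ has loss $h(m,0)$, so the output is not $\alpha$-approximate. Averaging over the trees and fixing the worst $O$ completes the proof.
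\end{proof}

We will obtain profiles by shifting homogeneous functions. A \emph{$(p,\theta)$-template} is a continuously differentiable function $H$ on $\{a\ge0,\ b>0\}$ that is homogeneous of degree $p$, has partial derivatives that are non-negative and non-decreasing in both arguments, and equals $(a+b)^p$ for $a\le\theta b$.

\begin{lemma}\label{lem:shift}
Let $H$ be a $(p,\theta)$-template and let $y>0$. Put $h(a,b)=H(a,b+y)-y^p$ and $\gamma(t)=(t+y)^p-y^p$. Then $h$ is a $p$-profile on every rectangle, and $h(a,b)=\gamma(a+b)$ whenever $a-\theta b\le\theta y$. Moreover, for $\alpha\ge1$, the inequality $(t+y)^p>\alpha H(m,y)$ implies $\gamma(t)>\alpha h(m,0)$.
\end{lemma}
\begin{proof}
By Euler's identity and the monotonicity of $H_b$,
\begin{align*}
ah_a+bh_b=pH(a,b+y)-yH_b(a,b+y)\le pH(a,b+y)-yH_b(0,y)=p\,h(a,b).
\end{align*}
The other properties of $h$ are immediate. The last claim holds because $y^p\le\alpha y^p$.
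\end{proof}

Our main template follows $(a+b)^p$ up to the diagonal, and then continues linearly in $a$.

\begin{lemma}\label{lem:tangent}
Let $p\ge2$ and $0<w\le m/4$. There are a function $h$, which is a $p$-profile on every rectangle, and an increasing function $\gamma$, such that $h(a,b)=\gamma(a+b)$ whenever $a-b\le w$, and
\begin{align*}
\gamma(t)>\Big(\frac{m}{4w}\Big)^{p-1}h(m,0)>0\qquad\text{for all }t>m-w.
\end{align*}
\end{lemma}
\begin{proof}
Let $H(a,b)=(a+b)^p$ for $a\le b$, and let $H(a,b)=(2b)^{p-1}\big(pa-(p-2)b\big)$ for $a\ge b$. In the second region,
\begin{align*}
H_a&=p(2b)^{p-1},\\
H_b&=2^{p-1}p\,b^{p-2}\big((p-1)a-(p-2)b\big),\\
H_{bb}&=2^{p-1}p(p-1)(p-2)\,b^{p-3}(a-b)\ge0.
\end{align*}
On the diagonal both formulas give $H=(2b)^p$ and $H_a=H_b=p(2b)^{p-1}$. In each region all first and second partial derivatives are non-negative. Hence $H$ is a $(p,1)$-template. Since $p\le2^{p-1}$, we have $H(m,w)\le pm(2w)^{p-1}\le m(4w)^{p-1}$. So for $t>m-w$,
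\begin{align*}
(t+w)^p>m^p\ge\Big(\frac m{4w}\Big)^{p-1}H(m,w).
\end{align*}
We apply Lemma~\ref{lem:shift} with $y=w$, and note that $h(m,0)\ge H(w,w)-w^p>0$.
\end{proof}

We are ready to prove the lower bound. Its first part is meant for large ratios, and its second part for the case where $\ln\alpha$ is small compared with $p$.

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $\alpha>1$, $K\ge2$, and $\sigma=\alpha^{-1/(p-1)}$. For each algorithm with $q$ queries there is a $p$-subseparable function on $n$ elements on which it returns an $\alpha$-approximate set with probability at most $(q+1)\pi$, where we may take:
\begin{enumerate}
\item[(a)] $\pi=2^{-\sigma K/12}$, if $n\ge3K/2$;
\item[(b)] $\pi=\big(48(1-\sigma)/\delta^2\big)^{(1-\delta)K}$, if $0<\delta<1$, $\delta^2\ge48(1-\sigma)$, and $n\ge K/(1-\sigma)$;
\item[(c)] $\pi=(1-\sigma)^{K/100}$, if $n\ge2K/(1-\sigma)$.
\end{enumerate}
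\end{theorem}
\begin{proof}
(a) Let $m=\lfloor K/2\rfloor\ge K/3$ and $w=\sigma m/4$. Lemma~\ref{lem:tangent} gives $\gamma(m)>\sigma^{1-p}h(m,0)=\alpha h(m,0)$. Lemma~\ref{lem:hiding}(i) applies, and $(m/K)^w\le2^{-\sigma K/12}$.

(b) Let $m=\lfloor\delta^2K/(24(1-\sigma))\rfloor$ and $w=m-\delta K$. By the assumption on $\delta$ we have
\begin{align*}
m\ge\frac{\delta^2K}{48(1-\sigma)}\ge K,\qquad m+K\le\frac K{1-\sigma},\qquad w\geq0,\qquad\sigma\ge\frac12.
\end{align*}
On $[0,m]\times[0,K]$ we define
\begin{align*}
f(a,b)=a+b+\frac{(a+b-w)_+^2-(a-b-w)_+^2}{4K}.
\end{align*}
Its partial derivatives are
\begin{align*}
f_a=1+\frac{(a+b-w)_+-(a-b-w)_+}{2K},\qquad f_b=1+\frac{(a+b-w)_++(a-b-w)_+}{2K}.
\end{align*}
Since $a-b>w$ implies $a+b>w$, both are non-decreasing in both arguments. They equal $1$ at the origin and $1+(1+\delta)/2\le2$ at $(m,K)$. Therefore $af_a+bf_b\le2(a+b)\le2f$, and $f$ is a $2$-profile.

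Let $h=f^{p/2}$. Its gradient is $\frac p2f^{p/2-1}\nabla f$, and $p\ge2$, so $h$ is a $p$-profile. For $a-b\le w$ it equals $\gamma(a+b)$, where $\gamma(t)=\big(t+(t-w)_+^2/(4K)\big)^{p/2}$. For $\sigma\ge1/2$ we have $\sigma^{-2}\le1+6(1-\sigma)$, and so
\begin{align*}
\frac{\gamma(m)}{h(m,0)}=\Big(1+\frac{\delta^2K}{4m}\Big)^{p/2}\ge\big(1+6(1-\sigma)\big)^{p/2}\ge\sigma^{-p}>\alpha.
\end{align*}
Lemma~\ref{lem:hiding}(ii) applies, with $K-m+w=(1-\delta)K$ and $K/m\le48(1-\sigma)/\delta^2$.

(c) If $1-\sigma\ge2^{-8}$, then by convexity $-\log_2(1-\sigma)\le8\sigma/(1-2^{-8})\le100\sigma/12$, and the claim follows from~(a). Otherwise we use~(b) with $\delta=1/2$. Since $192<2^{8\cdot49/50}$, we have $192(1-\sigma)\le(1-\sigma)^{1/50}$, and the claim follows again.
\end{proof}

Next, we show that the quantity $\alpha^{-1/(p-1)}$ is the right one. The reason is that a random sample of $T$, taken at rate $\sigma$, determines $g(T)$ in expectation up to a factor of $\sigma^{1-p}$.

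\begin{lemma}\label{lem:sample}
If $g$ is $p$-bounded and $0<\sigma\le1$, then $\sigma^pg(T)\le\E\,g(T_\sigma)\le\sigma g(T)$ for every $T\subseteq X$.
\end{lemma}
\begin{proof}
Let $G(\sigma)=\E\,g(T_\sigma)$. By differentiating this polynomial we get
\begin{align*}
\sigma G'(\sigma)=\sigma\sum_{x\in T}\E\big[g(T_\sigma+x)-g(T_\sigma-x)\big]=\E\,\Delta g(T_\sigma).
\end{align*}
Since $g\le\Delta g\le pg$, we have $G\le\sigma G'\le pG$. Thus $G(\sigma)/\sigma$ is non-decreasing and $G(\sigma)/\sigma^p$ is non-increasing. Both equal $g(T)$ at $\sigma=1$.
\end{proof}

Algorithm~\ref{alg:sample} draws its samples from the whole of $X$. A sample that happens to miss $S$ is a sample of $X\setminus S$, so one batch of queries serves all the solutions at once.

\begin{algorithm}[t]
\small
\SetKwInput{KwParameters}{Parameters}
\KwParameters{the set $X$, an oracle for a $p$-subseparable function $v$, the size bound $K$, the sampling rate $\sigma$, and the accuracy $\eta$.}
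$N\leftarrow\big\lceil27\eta^{-2}\sigma^{-p}(1-\sigma)^{-K}\ln\big(6(n+1)^K\big)\big\rceil$\;
draw independent copies $R_1,\dots,R_N$ of $X_\sigma$\;
query $v(X)$ and all the values $v(X\setminus R_i)$, and compute $g(R_1),\dots,g(R_N)$\;
\Return{\textup{a set $S$ with $|S|\le K$ that minimizes} $\est(S)=\frac{1}{N(1-\sigma)^{|S|}}\sum_{i\colon R_i\cap S=\emptyset}g(R_i)$}\;
\caption{\small A non-adaptive algorithm for minimizing the loss of a $p$-subseparable function.}
\label{alg:sample}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p\ge1$, $0<\sigma<1$, and $0<\eta\le1$. On each $p$-subseparable function, Algorithm~\ref{alg:sample} makes $O\big(\eta^{-2}\sigma^{-p}(1-\sigma)^{-K}K\log (n+1)\big)$ non-adaptive queries, and with probability at least $2/3$ it returns a $(1+\eta)\sigma^{1-p}$-approximate set.
\end{theorem}
\begin{proof}
Let $\Phi(T)=\E\,g(T_\sigma)$. Fix $S$ with $|S|\le K$, and let $T=X\setminus S$. Consider the variable that equals $g(R_i)$ if $R_i\cap S=\emptyset$, and $0$ otherwise. It lies in $[0,g(T)]$, and by Lemma~\ref{lem:sample} its mean is
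\begin{align*}
(1-\sigma)^{|S|}\Phi(T)\ge(1-\sigma)^K\sigma^pg(T).
\end{align*}
If $g(T)=0$, then $\est(S)=\Phi(T)=0$. Otherwise, by the Chernoff bound, $|\est(S)-\Phi(T)|>\frac\eta3\Phi(T)$ holds with probability at most $\frac13(n+1)^{-K}$. There are at most $(n+1)^K$ sets $S$, so with probability at least $2/3$ all the estimates have relative error at most $\eta/3$.

Assume that this happens. Let $T$ and $T^*$ be the complements of the returned set and of an optimal set. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, Lemma~\ref{lem:sample} gives
\begin{align*}
\sigma^pg(T)\le\Phi(T)\le(1+\eta)\Phi(T^*)\le(1+\eta)\sigma g(T^*),
\end{align*}
as required.
\end{proof}

The same proof works if the last line of the algorithm minimizes over any given non-empty family of sets of size at most $K$. Thus additional matroid or knapsack constraints cost no further queries. That line is an exhaustive search, and by Example~\ref{ex:cover} we should not expect a polynomial-time replacement for it when $p\ge2$.

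\begin{corollary}\label{cor:tradeoff}
Let $p\ge2$, $\alpha>1$, $K\ge2$, let $M$ be given by~\eqref{eq:M}, and let $n\ge2KM$. Then
\begin{align*}
\tfrac23M^{K/100}-1\le Q_{p,\alpha}(n,K)\le O\big(\alpha^2K^3M^{K+2}\log n\big),
\end{align*}
where the hidden constant is absolute. If $M\ge3$, then also $Q_{p,\alpha}(n,K)\ge\frac23\big(M/(131\ln^2M)\big)^K-1$.
\end{corollary}
\begin{proof}
The first lower bound is Theorem~\ref{thm:lower}(c). For the second one, let $\delta=1/\ln M$ and $D=M\delta^2/48$. There is nothing to prove if $D<1$. Otherwise Theorem~\ref{thm:lower}(b) applies, and $D^{1-\delta}\ge D/M^\delta=D/e\ge M/(131\ln^2M)$.

For the upper bound, let $\sigma=\alpha^{-1/(p-1)}$ and $\eta=(1-\sigma)/(2K)$, and run Algorithm~\ref{alg:sample} at rate $\sigma'=(1+\eta)\sigma$. Its ratio is $(1+\eta)^{2-p}\alpha\le\alpha$. We have $1-\sigma'=(1-\sigma)(1-\frac{\sigma}{2K})$, so $(1-\sigma')^{-K}\le2M^K$. Finally, $(\sigma')^{-p}\le\alpha^2$ and $\eta^{-2}=4K^2M^2$.
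\end{proof}

Let us compare $M$ with the base $M_0=p\alpha/(\alpha-1)$ of Skowron's running time. We have
\begin{align*}
\frac{1-1/\alpha}{p}\le1-\alpha^{-1/p}\le1-\alpha^{-1/(p-1)}\le\frac{\ln\alpha}{p-1}\le\frac{\alpha-1}{p-1}.
\end{align*}
Hence $M\le M_0\le4M$ whenever $p\ge2$ and $\alpha\le2$. In this range, no algorithm with running time $B^K\poly(n)$ can have $B$ smaller than $\Omega(M_0/\log^2M_0)$.

\section{Applications of the Construction}\label{sec:applications}

In this section we consider algorithms that make polynomially many queries. We first find the ratios that they can attain, and then show that they cannot make the universe small.

\subsection{Polynomially Many Queries for $p\ge2$}

\begin{corollary}\label{cor:poly}
Fix $p\ge2$ and let $2\ln n\le K\le n/2$. The ratio $2(K/\ln n)^{p-1}$ is attainable with $O(n^2K^{p+1}\log n)$ queries. For each constant $C\geq 1$, every ratio attainable with $n^C$ queries is $\Omega\big((K/\log n)^{p-1}\big)$.
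\end{corollary}
\begin{proof}
We use Theorem~\ref{thm:upper} with $\eta=1$ and $\sigma=(\ln n)/K\le1/2$, for which $(1-\sigma)^{-K}\le e^{2\sigma K}=n^2$. Conversely, if $n^C$ queries give the ratio $\alpha$, then Theorem~\ref{thm:lower}(a) yields $\alpha^{-1/(p-1)}K/12\le\log_2(3n^C)$.
\end{proof}

\subsection{The Threshold at $p=2$}

At $p=2$ the best ratio is of order $K/\log n$, and Theorem~\ref{thm:upper} suggests that it should be $(K/\log n)^{p-1}$ for smaller $p$ too. In fact it is a constant. The template from Lemma~\ref{lem:tangent} is not convex in $b$ when $p<2$, and the gap becomes bounded once we repair it.

\begin{theorem}\label{thm:smallLower}
Fix $1<p<2$ and $1<\alpha<(2-p)^{-p}$. For $n\ge2K$ we have $Q_{p,\alpha}(n,K)\ge2^{\Omega(K)}$ as $K\to\infty$.
\end{theorem}
\begin{proof}
For $0<\theta<1$ let $c=1-(p-1)\theta$, $\rho=(2-p)/c<1$, and $\mu=(1+\theta)^{p-1}$. We define
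\begin{align*}
H(a,b)=\begin{cases}
(a+b)^p&\text{if }a\le\theta b,\\
\mu\big(cb^p+pab^{p-1}\big)&\text{if }\theta b\le a\le b/\rho,\\
\mu\rho^{p-2}\big((2-p)\rho a^p+pa^{p-1}b\big)&\text{if }a\ge b/\rho.
\end{cases}
\end{align*}
On the ray $a=\theta b$ both formulas give $H=\mu(1+\theta)b^p$ and $H_a=\mu pb^{p-1}$. On the ray $b=\rho a$ both give $H=2\mu\rho^{p-1}a^p$ and $H_a=\mu p\rho^{p-1}a^{p-1}$. By Euler's identity, $H_b$ is continuous across these rays as well. All the coefficients are positive, so $H_a$, $H_b$ and $H_{ab}$ are non-negative. In the first region $H_{aa}=H_{bb}\geq0$. In the second and the third region we have, respectively,
\begin{align*}
H_{aa}&=0,&H_{bb}&=\mu p(p-1)c\,b^{p-3}(b-\rho a)\ge0,\\
H_{bb}&=0,&H_{aa}&=\mu\rho^{p-2}p(p-1)(2-p)\,a^{p-3}(\rho a-b)\ge0.
\end{align*}
Hence $H$ is a $(p,\theta)$-template.

As $y\to0$, the ratio $(1+y)^p/H(1,y)$ tends to $(2-p)^{-p}c^{p-1}/\mu$, which in turn tends to $(2-p)^{-p}$ as $\theta\to0$. So we can fix $\theta$ and $y_0>0$ with $(1+y_0)^p>\alpha H(1,y_0)$. Let $m=\lfloor\theta K/4\rfloor$. By homogeneity, Lemma~\ref{lem:shift} with $y=y_0m$ gives a profile with $\gamma(m)>\alpha h(m,0)$. Lemma~\ref{lem:hiding}(iii) applies with $w=\theta y_0m=\Omega(K)$.
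\end{proof}

The next theorem matches this bound up to the factor $p^p/(p-1)^{p-1}$, which increases from $1$ to $4$ as $p$ goes from $1$ to $2$. We state it for matroids. The constraint $|S|\le K$ is the case of a uniform matroid.

\begin{theorem}\label{thm:smallUpper}
Fix $1<p<2$ and $0<\eta\le1$. Given oracles for a $p$-subseparable function and for a matroid on $X$, one can find in polynomial time, with probability at least $2/3$, an independent set whose loss is at most
\begin{align*}
(1+\eta)\,\frac{p^p}{(p-1)^{p-1}}\,(2-p)^{-p}
\end{align*}
times the least loss of an independent set.
\end{theorem}
\begin{proof}
We start with the inequality that uses $p<2$. Let $U=A\cup B$, and add up the right-hand inequality of~\eqref{eq:super} for $A\subseteq U$ and for $B\subseteq U$. Since $U\setminus A$ and $U\setminus B$ are disjoint, we get $2g(U)-g(A)-g(B)\le\Delta g(U)\le pg(U)$. That is,
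\begin{align}\label{eq:subadd}
g(A\cup B)\le\frac{g(A)+g(B)}{2-p}.
\end{align}

Call the complement of a basis a \emph{candidate}, and let $T^*$ be a candidate that minimizes $g$. By monotonicity, $g(T^*)$ is the least loss of an independent set. We set
\begin{align*}
\sigma=\frac{(2-p)(p-1)}p,\qquad\zeta=\frac\eta{20n},\qquad\Phi(T)=\E\,g(T_\sigma).
\end{align*}
The algorithm greedily finds a candidate $T_0$ that minimizes $\sum_{x\in T_0}g(\{x\})$. By repeatedly halving $T_0$ and using~\eqref{eq:subadd} and~\eqref{eq:super}, we get $g(T_0)\le(2-p)^{-\lceil\log_2n\rceil}g(T^*)$. If $g(T_0)=0$, the algorithm returns $X\setminus T_0$. Otherwise $g(T^*)>0$, and it starts a local search at $T=T_0$.

In each step it estimates $\Phi$, with relative error at most $\zeta$, at $T$ and at all the candidates of the form $T-x+y$. If the estimate for one of them is at most $1-3\zeta$ times the estimate for $T$, it moves there. If not, it returns $X\setminus T$. As long as the estimates are accurate, each move multiplies $\Phi$ by at most $1-\zeta$. Since $\Phi(T_0)\le g(T_0)$ and $\Phi\ge\sigma^pg(T^*)$ on all the candidates, there are $O(\zeta^{-1}\log n)$ moves, and we stop the search if this bound is exceeded. By Lemma~\ref{lem:sample} and the Chernoff bound, polynomially many fresh samples per estimate make all the estimates accurate with probability at least $2/3$. In that case the final $T$ satisfies $\Phi(T-x+y)\ge(1-5\zeta)\Phi(T)$ whenever $T-x+y$ is a candidate.

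Let $R=T_\sigma$, and for $x\in X$ let $d_x=\E[g(R+x)-g(R-x)]$. For $x\in T$ and $y\notin T$ we have
\begin{align*}
\Phi(T)-\Phi(T-x)=\sigma d_x,\qquad\Phi(T-x+y)-\Phi(T-x)\le\sigma d_y,
\end{align*}
where the inequality follows from supermodularity. The candidates are the bases of the dual matroid. By Brualdi's exchange theorem~\cite{brualdi}, there is a bijection $x\mapsto y$ from $T\setminus T^*$ to $T^*\setminus T$ for which each $T-x+y$ is a candidate. Each such pair satisfies $\sigma d_x\le\sigma d_y+5\zeta\Phi(T)$. We sum over the pairs and add $\sigma\sum_{x\in T\cap T^*}d_x$ to both sides, which gives
\begin{align*}
\Phi(T)\le\E\,\Delta g(R)=\sigma\sum_{x\in T}d_x\le\sigma\sum_{y\in T^*}d_y+\frac\eta4\Phi(T).
\end{align*}
Every $y\in X$ satisfies $(1-\sigma)d_y\le\E[g(R+y)-g(R)]$. Hence, by~\eqref{eq:super} and~\eqref{eq:subadd},
\begin{align*}
(1-\sigma)\sum_{y\in T^*}d_y\le\E\big[g(R\cup T^*)-g(R)\big]\le\frac{(p-1)\Phi(T)+g(T^*)}{2-p}.
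\end{align*}
Since $(1-\sigma)(2-p)-\sigma(p-1)=(2-p)/p$, the last two displays yield
\begin{align*}
(2-p)\Big(\frac1p-\frac\eta4\Big)\Phi(T)\le\sigma g(T^*).
\end{align*}
Finally, $\frac1p-\frac\eta4\ge\frac1{p(1+\eta)}$ and $g(T)\le\sigma^{-p}\Phi(T)$. Thus $g(T)\le(1+\eta)\frac{p\sigma^{1-p}}{2-p}g(T^*)$, which is the claimed bound.
\end{proof}

\subsection{Restricting the Universe Set}

We now ask for less than a solution. The algorithm only has to return a small set $Y\subseteq X$ that contains an $\alpha$-approximate set. For fixed $p$ and $\alpha$, size $2^{O(K)}$ is attainable in randomized polynomial time. Indeed, if $n\ge(p\alpha/(\alpha-1))^K$ we can run Skowron's algorithm, and otherwise we return $X$. For $p>2$ this is the best possible, up to the constant in the exponent. The theorem concerns restrictions of the universe only, and not the more general approximate kernels of Lokshtanov et al.~\cite{lossy}, which may transform both the instance and its solutions.

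\begin{theorem}\label{thm:pruning}
Fix $p>2$, $\alpha>1$ and $C\ge1$. There is a constant $c>0$ such that the following holds for infinitely many $K$ and suitable $n$. For each algorithm that makes at most $n^C$ queries and returns a set $Y$ of at most $2^{cK}$ elements, there is a $p$-subseparable function on $n$ elements for which $Y$ contains an $\alpha$-approximate set with probability at most $1/3$.
\end{theorem}
\begin{proof}
We will build the hidden part of the instance out of codewords. A solution that leaves out much of a codeword pays a penalty, unless it includes the one element assigned to that codeword. An algorithm that cannot find the hidden codewords cannot tell which of these elements to keep.

Let $s=\frac14(2\alpha)^{-1/(p-1)}$. Since $p>2$, we can fix $\delta>0$ such that $1/\delta$ is an integer and
\begin{align}\label{eq:delta}
s^{p-1}-\delta^{p-1}>4\alpha\delta^{p-2}.
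\end{align}
Let $\beta=\delta^2/2$, and note that $\beta\le\min(\delta,s/2)$. Let $k$ be an integer with $k^\beta\ge4$, and let $r=\lceil2(C+1)/s\rceil$. These are all constants. For a large integer $\ell$ we set $m=r\ell$, $w=sm$, and $K=(k-1)m+r$.

Among the words of length $\ell$ over $k$ letters, the fraction that agree with a given word in more than $\beta\ell$ positions is at most $2^\ell k^{-\beta\ell}\le2^{-\ell}$. So we can greedily choose $2^\ell$ codewords, any two of which agree in at most $\beta\ell$ positions. Let $B$ be the union of $r$ disjoint copies $B_1,\dots,B_r$ of $\{1,\dots,\ell\}\times\{1,\dots,k\}$. A \emph{block} consists of the $k$ elements of one copy that share their first coordinate. For each $j$ and each codeword we create a new element $z$, and we let $I_z\subseteq B_j$ be the graph of that codeword. Let $Z_j$ be the set of the new elements for $B_j$, let $Z=\bigcup_jZ_j$, and let $X=B\cup Z$. Then $n=km+r2^\ell=O(2^\ell)$.

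We first define the part of the loss that is not hidden. Let $P(T)$ be the number of pairs of elements of $T$ that lie in a common block. We put
\begin{align*}
\varphi(t)=\big(t^{p-1}-(\delta\ell)^{p-1}\big)_+,\qquad L=2(\delta\ell)^{p-2},\qquad W=\frac{p-1}{p-2}(\delta\ell)^{p-1}|Z|,
\end{align*}
and
\begin{align*}
g_1(T)=W\cdot P(T)+L\,|T\cap B|+\sum_{z\in T\cap Z}\varphi(|T\cap I_z|).
\end{align*}
Since $\varphi$ is non-negative, non-decreasing and convex, $g_1$ is non-decreasing and supermodular. Let us check Inequality~\eqref{eq:degree}. Call $z\in T\cap Z$ \emph{active} if $t=|T\cap I_z|$ exceeds $\delta\ell$, and let $J$ be the number of active elements. The term of an active $z$ contributes at most $\varphi(t)+(p-1)t^{p-1}=p\varphi(t)+(p-1)(\delta\ell)^{p-1}$ to $\Delta g_1(T)$. The terms of the other elements of $Z$ contribute nothing. Therefore
\begin{align}\label{eq:excess}
\Delta g_1(T)-p\,g_1(T)\le(p-1)(\delta\ell)^{p-1}J-(p-2)W\cdot P(T)-(p-1)L\,|T\cap B|.
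\end{align}
If $P(T)\ge1$, the right-hand side is at most zero by the choice of $W$. If $P(T)=0$, then $|T\cap B_j|\le\ell$ for each $j$. Any $i$ active elements of $Z_j$, where $1\le i\le2/\delta$, give by inclusion and exclusion
\begin{align*}
|T\cap B_j|\ge i\delta\ell-\binom i2\beta\ell>\frac{i\delta\ell}2.
\end{align*}
For $i=2/\delta$ this is impossible, so $Z_j$ has fewer than $2/\delta$ active elements, and the inequality applies to all of them together. Summing over $j$ gives $J\le2|T\cap B|/(\delta\ell)$, and the right-hand side of~\eqref{eq:excess} is at most zero by the choice of $L$. Thus $g_1$ is $p$-bounded.

Now choose $z_j\in Z_j$ independently and uniformly for $j=1,\dots,r$, and let $A=\bigcup_jI_{z_j}$, so that $|A|=m$. Take $h$ and $\gamma$ from Lemma~\ref{lem:tangent}, and note that $(m/(4w))^{p-1}=2\alpha$. For a set $T$ we write $a=|T\cap A|$ and $b=|T\cap(B\setminus A)|$. With $\kappa=Lm/h(m,0)$, the loss function is
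\begin{align*}
g(T)=g_1(T)+\kappa\,h(a,b).
\end{align*}
It is $p$-bounded, by Lemma~\ref{lem:profile} applied to the universe $B$ and its subset $B\setminus A$.

The set $(B\setminus A)\cup\{z_1,\dots,z_r\}$ has $K$ elements. Its complement has no active elements and no two elements in one block, so its loss is $Lm+\kappa h(m,0)=2Lm$. We claim that every $\alpha$-approximate set contains some $z_j$. Suppose that $|S|\le K$ and that $T=X\setminus S$ contains $z_1,\dots,z_r$. For large $\ell$ we have $a+b\ge m-r>m-w$. If $a-b\le w$, then Lemma~\ref{lem:tangent} gives $g(T)\ge\kappa\gamma(a+b)>2\alpha Lm$. Otherwise $a>sr\ell$, and by the convexity of $\varphi$ and Inequality~\eqref{eq:delta},
\begin{align*}
g(T)\ge\sum_{j=1}^r\varphi(|T\cap I_{z_j}|)\ge r\varphi(s\ell)>4\alpha\delta^{p-2}r\ell^{p-1}=2\alpha Lm.
\end{align*}
This proves the claim.

It remains to show that the elements $z_j$ are hidden. Fix $T$, and for $z\in Z_j$ let $\xi(z)=2|T\cap I_z|-|T\cap B_j|$. Then $\xi(z)\le\ell$ and $a-b=\sum_j\xi(z_j)$. Distinct $z,z'\in Z_j$ satisfy $\xi(z)+\xi(z')\le2|I_z\cap I_{z'}|\le2\beta\ell$, so at most one element of $Z_j$ has $\xi(z)>\beta\ell$. If $a-b>w$, then $z_j$ must be that element for at least $(s-\beta)r\ge C+1$ indices $j$. Hence
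\begin{align*}
\Pr[a-b>w]\le2^r\,2^{-(C+1)\ell}.
\end{align*}
For $T=X$ we always have $a-b\le0$.

Fix a decision tree and follow it, answering as if the loss function were $g_1(T)+\kappa\gamma(|T\cap B|)$. The queries and the output $Y$ do not depend on $z_1,\dots,z_r$. The true answers lead along the same path, except with probability $n^C2^r2^{-(C+1)\ell}$, which tends to zero as $\ell$ grows. Let $c=1/(2kr)$. Since $K\le kr\ell$, for $\ell\ge4$ we have $|Y|\le2^{cK}\le2^\ell/4$, so $Y$ contains some $z_j$ with probability at most $1/4$. For large $\ell$ the tree therefore succeeds with probability at most $1/3$. We conclude by averaging over the trees and fixing the worst $z_1,\dots,z_r$.
\end{proof}

\section{Conclusions}

We have shown that for fixed $p\ge2$ and $\alpha>1$, the number of value queries needed to minimize the loss of a $p$-subseparable function within a factor $\alpha$ grows with $K$ as $M^{\Theta(K)}$, up to a factor logarithmic in $n$, where $M=(1-\alpha^{-1/(p-1)})^{-1}$ and $n\geq2KM$. For $\alpha\le2$ this leaves little room for improving Skowron's approximation scheme. For $p>2$ the scheme cannot be preceded by an efficient restriction of the universe to subexponential size. For $p<2$, in contrast, a constant ratio is attainable in polynomial time.

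Several questions remain open. We do not know the exact base of the query complexity, nor the exact polynomial-time ratio for $1<p<2$. The proof of Theorem~\ref{thm:pruning} needs $p>2$, and it would be interesting to know whether the universe of a $2$-subseparable function can be restricted to $\poly(K)$ elements.

\begin{thebibliography}{99}
\small

\bibitem{brualdi}
R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1, 1969.

\bibitem{ccc}
L.~Cai, S.~M. Chan, and S.~O. Chan. Random separation: A new method for solving fixed-cardinality optimization problems. In \emph{Proceedings of IWPEC}, 2006.

\bibitem{cck}
K.~Chandrasekaran, C.~Chekuri, and S.~Kulkarni. On deleting vertices to reduce density in graphs and supermodular functions. arXiv:2503.08828, 2025.

\bibitem{cqt}
C.~Chekuri, K.~Quanrud, and M.~R. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. In \emph{Proceedings of SODA}, 2022.

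\bibitem{fmv}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40(4), 2011.

\bibitem{fw}
Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 43(2), 2014.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem{kar}
R.~Kar, S.~Saha, and A.~Sahu. Parameterized approximation for minimizing uncovered elements and unsatisfied constraints. arXiv:2611.17951, 2026.

\bibitem{kuhnle}
A.~Kuhnle. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428, 2026.

\bibitem{lossy}
D.~Lokshtanov, F.~Panolan, M.~S. Ramanujan, and S.~Saurabh. Lossy kernelization. In \emph{Proceedings of STOC}, 2017.

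\bibitem{manurangsi}
P.~Manurangsi. A note on Max $k$-Vertex Cover: Faster FPT-AS, smaller approximate kernel and improved approximation. arXiv:1810.03792, 2018.

\bibitem{nw}
G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3(3), 1978.

\bibitem{skowron}
P.~Skowron. FPT approximation schemes for maximizing submodular functions. \emph{Information and Computation}, 257, 2017. arXiv:1510.00215.

\bibitem{skofal}
P.~Skowron and P.~Faliszewski. Approximating the MaxCover problem with bounded frequencies in FPT time. arXiv:1309.4405, 2013.

\bibitem{svw}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42(4), 2017. arXiv:1311.4728.

\bibitem{sf}
Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40(6), 2011.

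\bibitem{vondrak}
J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42(1), 2013.

\end{thebibliography}

\end{document}
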